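# Symmetric Stable Networks in Directed Network Formation: Existence, Efficiency and the Cost Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the directed network formation game of Celis and Mousavifar, each of $n$ agents pays $c$ per link and gains one unit per agent within distance $k$. They asked whether symmetric stable networks exist for nontrivial costs, and what the optimal ones are. We study all large $n$ and all horizons $2\le k=o(n)$. With $d=\lceil n^{1/k}\rceil$, we construct a network in which every agent has $d$ links and reaches everyone, and which is a Nash equilibrium for all $0<c\le(1-o(1))n/d$. Its common utility is within $c$ of the symmetric optimum, and is exactly optimal when $k\ge\log_2 n$. We also give an explicit cost above which only the empty network is stable. For each $n$, symmetric stable networks attain a $1-\varepsilon$ fraction of this cost at all but $2/\varepsilon$ of these horizons. The threshold is $(1+o(1))n^{1-1/k}$ for $k=o(\log n)$, and $(1/2+o(1))n$ for $\log_2 n\le k=o(n)$.

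## 1. Introduction

Efficient networks are often unfair. The cheapest way to keep a population closely connected is to route everything through a hub, who then pays far more than anyone else. It is natural to ask whether selfish agents can sustain a network that treats them all equally, and how expensive links can become before this fails.

Celis and Mousavifar [6] raised this question in a model whose directed version has three parameters:

1. the *number of agents* $n$,
2. the *cost* $c$ of a link, and
3. the *horizon* $k$, the largest distance at which one agent benefits from another.

They showed that Kautz graphs are stable for $c\le1$. They left open whether these graphs remain stable at any larger cost, whether any symmetric stable network exists for nontrivial parameters, and which such networks are optimal. The existence question is posed again in [7].

We show that symmetric stable networks exist for every large $n$ and every $2\le k=o(n)$, and that their utility is optimal up to the price of one link (Theorem 7). Apart from a bounded number of horizons for each $n$, they persist almost to the cost at which *every* nonempty equilibrium disappears (Theorem 8). At the exceptional horizons we lose a factor of at most $3/2$ asymptotically.

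Near the threshold, the $d$ links of every agent must split the population into nearly equal, nearly disjoint parts, and no agent anywhere may offer a much larger part. For long horizons this is a strong demand. When $k=\sqrt n$, for example, each agent in our network has two links and reaches everyone, yet has almost half of the population at distance *exactly* $k$. We obtain such networks by running a string-matching automaton along the walks of a small, carefully built digraph.

## 2. Preliminaries

For a digraph $G$, let $B_j(v)$ be the set of vertices at distance at most $j$ from $v$, including $v$. If all out-degrees are at most $d$, then $|B_j(v)|$ is at most the *Moore bound*
$$M(d,j)=1+d+\dots+d^j .$$
We use $(d-1)M(d,j)=d^{j+1}-1$ and $M(d,j)\le(d+1)^j$.

### 2.1 The Model

We work in the directed setting of [6], where listening is free. Each agent $v$ in a set $V$ of size $n$ chooses a set $S_v\subseteq V\setminus\{v\}$ of out-neighbors. In the resulting network $G$, her utility is
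$$U_G(v)=|B_k(v)|-1-c\,|S_v| .$$
Throughout, $c>0$ and $k\ge2$.

### 2.2 Stability and Efficiency

**Definition 1 (Stability).** A network is *stable* if no agent can increase her utility by replacing $S_v$ with any other set.

**Definition 2 (Symmetry).** A network is *symmetric* if all agents have the same utility. It is *symmetric-efficient* if this utility is the largest among symmetric networks.

### 2.3 Preliminary Observations

Define
$$c^*(n,k)=\max_{e\in\{1,2,\dots\}}\ \min\Big\{\frac{n-1}{e},\ M(e,k-1)\Big\}.$$

**Lemma 3.** *If $c>c^*(n,k)$, then only the empty network is stable.*

*Proof.* In a nonempty network, take an agent of maximum out-degree $e$. She reaches at most $\min\{n-1,\,eM(e,k-1)\}\le ec^*$ others, so she gains by dropping all her links. The empty network is stable since $c>c^*\ge1$. ∎

**Lemma 4.** *Let $G$ have out-degrees at most $d$ and diameter at most $k$. Suppose that $H\subseteq V$ satisfies $|B_{k-1}(v)\cap H|\le b$ for all $v$, and that*
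$$\mu:=|H|-1-(d-1)b>0 .$$
*Then every agent has exactly $d$ links, and $G$ is stable for all $c\le\mu$.*

*Proof.* Let an agent choose any $j$ links. Her shortest paths never return to her, so after the first step they are paths of $G$. She therefore fails to reach at least
$$|H|-1-jb=\mu+(d-1-j)b$$
others. With her actual links she misses nobody. Hence she has exactly $d$ links, and $b\ge\mu$.

With $j<d$ links she thus loses at least $(d-j)\mu$ and saves only $(d-j)c$. With $j\ge d$ links she saves nothing and reaches nobody new. ∎

**Lemma 5.** *Let $d\ge2$, $(d-1)^k<n$ and $c\le(n-1)/d$. In every network, some agent has utility at most $n-1-(d-1)c$. If also $c\le n-M(d-1,k)$, some agent has utility at most $n-1-dc$.*

*Proof.* Take an agent of maximum out-degree $e$. Her utility is at most $n-1-ec$, and also at most $e(M(e,k-1)-c)$.

The first claim is immediate if $e\ge d-1$. If $e\le d-2$, it follows from $M(e,k-1)\le(d-1)^{k-1}\le(n-1)/(d-1)$.

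The second claim is immediate if $e\ge d$. If $e\le d-1$, her utility is at most
$$\max\{0,\ M(d-1,k)-1-(d-1)c\}\le n-1-dc .\qquad ∎$$

The *Kautz graph* $K(d,k)$ has as vertices the words of length $k$ over $d+1$ letters in which adjacent letters differ. Its edges are $x_1\dots x_k\to x_2\dots x_kz$. It has $d^k+d^{k-1}$ vertices, out-degree $d$ and diameter $k$. The first question of [6] has an exact answer.

**Proposition 6.** *For $d\ge2$, the graph $K(d,k)$ is stable if and only if $c\le d^{k-1}=n/(d+1)$.*

*Proof.* Lemma 4 with $H=V$ and $b=M(d,k-1)$ gives $\mu=d^{k-1}$.

Conversely, fix two letters and a word $w$ of length $k-1$ alternating between them. Let $z$ range over the other $d-1$ letters. The walks of length $j<k$ from $wz$ end at $d^j$ distinct words. In each of these, the first letter outside the fixed pair is $z$, in position $k-j$. So the balls $B_{k-1}(wz)$ together contain exactly $d^k-1$ vertices. An agent outside them who switches to the $d-1$ links $wz$ loses $d^{k-1}$ and saves $c$. ∎

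## 3. Related Work

The tension between stability and efficiency was studied by Jackson and Wolinsky [14]. For $k=\infty$ the present game is the one-way flow model of Bala and Goyal [2], in which the cycle is symmetric, efficient and stable for $c\le n-1$. For finite $k$, the efficient equilibria exhibited in [6] are flower graphs, whose center pays for many links. Related games fix the number of links per agent [15] or impose a distance constraint on an undirected network [3]. Ehsani et al. [8] used Moore-type counting to certify equilibria, and Lemma 4 is a version of that idea.

Imase and Itoh [13] gave digraphs of out-degree $d$ and diameter at most $k$ for all $n\le d^k$. Stability at high cost needs more than small diameter, since the balls of radius $k-1$ must also be small.

In the directed degree/diameter problem, surveyed in [16], the Moore bound is not attained for $d,k\ge2$ [4]. The classical large families are the Kautz graphs [9] and, for $d=2$, digraphs with $25\cdot2^{k-4}$ vertices [12]. For bounded $d$ these are too small by a constant factor for our argument, so Section 5 proves in full the auxiliary statement we need. The recent construction of Cames van Batenburg and Korsky [5] concerns undirected graphs of fixed diameter and growing degree.

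Lemma 10 combines the partial line digraphs of Fiol and Lladó [11] with the automaton of Aho and Corasick [1]. The interpolation property of binomial coefficients in Lemma 13 is classical, and is related to Faure's low-discrepancy sequences [10].

## 4. Stability and Efficiency

**Theorem 7.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $d,k\ge2$ and $n\ge Ck$ satisfy*
$$(d-1)^k<n\le\max\{d^k,\ (1-\varepsilon)M(d,k)\}.\tag{1}$$
*Then there is a network on $n$ agents in which every agent has exactly $d$ links and reaches all others within distance $k$, and which is stable for every $c\le(1-\varepsilon)n/d$.*

*For these costs, its common utility $n-1-dc$ is within $c$ of the symmetric optimum. If also $c\le n-M(d-1,k)$, the network is symmetric-efficient.*

Condition (1) always holds for $d=\lceil n^{1/k}\rceil$. The theorem is proved in Section 4.2, and we first derive the threshold from it.

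**Theorem 8.** *For every $\varepsilon\in(0,1/2]$ there is a constant $C$ such that the following hold for all $n$ and all $2\le k\le n/C$.*

1. *If $c>c^*(n,k)$, no nonempty network is stable.*
2. *For each $n$, with at most $2/\varepsilon$ exceptional values of $k$, some nonempty symmetric network is stable for all $c\le(1-\varepsilon)c^*(n,k)$.*
3. *At the exceptional values, the same holds for all $c\le\frac23(1-\varepsilon)c^*(n,k)$.*

*Proof.* Part 1 is Lemma 3. Put $\eta=\varepsilon/2$, and let $d\ge2$ be least with $n\le\max\{d^k,(1-\eta)M(d,k)\}$. Then $(d-1)^k<n$, so Theorem 7 gives a symmetric network that is stable for $c\le(1-\eta)n/d$.

In the definition of $c^*$, the terms with $e\ge d$ are at most $n/d$. The terms with $e<d$ are at most $M(d-1,k-1)$. They are also at most $n/(d-1)$: this is clear for $e=d-1$, and for $e\le d-2$ we have $M(e,k-1)\le(d-1)^{k-1}$. In particular,
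$$n/d\ge(1-1/d)\,c^* .$$

The conclusion of part 2 therefore holds if $c^*\le n/d$ or $d\ge1/\eta$. The former includes $d=2$, since $M(1,k-1)=k\le n/2$.

Call $k$ exceptional otherwise. Then $d\ge3$, which gives part 3. Moreover $n/d<c^*\le M(d-1,k-1)$. With $e=d-1$, the minimality of $d$ now gives
$$\tfrac34M(e,k)\le(1-\eta)M(e,k)<n<(e+1)M(e,k-1)<\tfrac32M(e,k).$$
Since $M(e,k+1)>2M(e,k)$, each $e$ admits at most one such $k$. There are fewer than $1/\eta$ values of $e$. ∎

**Corollary 9.** *As $n\to\infty$, the largest cost admitting a nonempty stable network and the largest cost admitting a nonempty symmetric stable network are both*

- *$(1+o(1))\,n^{1-1/k}$ if $2\le k=o(\log n)$, and*
- *$(1/2+o(1))\,n$ if $\log_2n\le k=o(n)$.*

*In the second range, one network is both stable and symmetric-efficient for all $c\le(1/2-o(1))n$.*

*Proof.* Apply Theorem 7 with $d=\lceil n^{1/k}\rceil$. In the first range $d\to\infty$, and $c^*\le n/(d-1)$ as above. In the second range $d=2$, $c^*=(n-1)/2$, and $n-M(1,k)=n-k-1\ge n/2$. ∎

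### 4.1 From a Small Digraph to Every Size and Horizon

Let $\Sigma=\mathbb Z_d$. A *$d$-digraph* has, at each vertex, $d$ outgoing edges labelled by $\Sigma$. Loops and parallel edges are allowed. A walk is then a pair $(u,w)$ of a starting vertex and a word.

Let $\mathcal H\subseteq\Sigma^r$ be nonempty. We use two statistics of $\mathcal H$.

- A proper prefix $w$ of a word in $\mathcal H$, possibly empty, is *exposed* if for some letter $z$ the word $zw$ is not a prefix of a word in $\mathcal H$. Let $\mathrm{ex}(\mathcal H)$ be the number of exposed words.
- For $w'\in\Sigma^r$, count the pairs $(i,w)$ with $1\le i\le r$ and $w\in\mathcal H$ such that the first $i$ letters of $w$ are the last $i$ letters of $w'$. Let $\mathrm{ov}(\mathcal H)$ be the maximum of this count over $w'$.

**Lemma 10.** *Let $F$ be a $d$-digraph with $N$ vertices and diameter at most $k_0$. Let $r\ge1$ and $k=k_0+r$. Suppose that*
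$$N\big(|\mathcal H|+\mathrm{ex}(\mathcal H)\big)\le n\le Nd^r$$
*and*
$$\mu:=(N-d^{k_0}+1)|\mathcal H|-1-(d-1)\,\mathrm{ov}(\mathcal H)>0 .$$
*Then some network on $n$ agents has all out-degrees equal to $d$, has diameter at most $k$, and is stable for all $c\le\mu$.*

*Proof.* Let $\mathcal T$ be a prefix-closed set of walks in $F$ of length at most $r$, containing all walks of length $0$. For a walk $\omega$ of length at least $r$, let $[\omega]$ be its longest suffix in $\mathcal T$. The digraph $G_{\mathcal T}$ has these suffixes as vertices, and edges $[\omega]\to[\omega z]$ for $z\in\Sigma$.

Removing the last step from a member of $\mathcal T$ gives a member of $\mathcal T$. So $[\omega z]$ depends only on $[\omega]$ and $z$, and out-degrees are at most $d$. To travel from $[\omega]$ to $[(u,w)]$, where $|w|=r$, extend $\omega$ to $u$ in at most $k_0$ steps and then follow $w$. Thus the diameter is at most $k$.

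*The order.* Start with all walks whose word is a prefix of a word in $\mathcal H$. A vertex of length less than $r$ must have an exposed word, since otherwise a longer suffix would lie in $\mathcal T$. So there are at most $n$ vertices.

Now add the missing walks to $\mathcal T$ one at a time, shortest first. Each addition creates at most one new vertex, namely the added walk. At the end there are $Nd^r$ vertices, so we may stop when there are exactly $n$. Discard loops and repeated edges.

*Stability.* Let $H$ consist of the $N|\mathcal H|$ walks $(u,w)$ with $w\in\mathcal H$. All of them are vertices. Suppose that $(u,w)\in H$ is reached from $[\omega]$ in $j\le k-1$ steps. Then $(u,w)$ forms the last $r$ steps of a $j$-step extension of $\omega$.

- If $j\ge r$, then $u$ is within $k_0-1$ steps of the end of $\omega$. This accounts for at most $M(d,k_0-1)|\mathcal H|$ vertices.
- If $j<r$, then $w$ overlaps the end of $\omega$ in $r-j$ letters, and $j$ determines $u$. This accounts for at most $\mathrm{ov}(\mathcal H)$ vertices.

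Apply Lemma 4 with $b=M(d,k_0-1)|\mathcal H|+\mathrm{ov}(\mathcal H)$. ∎

We need word sets of almost any prescribed size for which both statistics are small.

**Lemma 11.** *Let $r,t\ge1$ be integers and $\eta\in(0,1)$. Let $h$ satisfy $t\,d^t r/\eta\le h<d^r$. Then there is $\mathcal H\subseteq\Sigma^r$ with*
$$(1-\eta)h\le|\mathcal H|\le h,\qquad \mathrm{ex}(\mathcal H)\le 2|\mathcal H|/t,\qquad \mathrm{ov}(\mathcal H)\le(2t+d)|\mathcal H| .$$

*Proof.* Let $f\ge0$ be least with $d^f\ge r$, and put $s=r-(t+f-1)$. Then
$$t\,d^{r-s}<t\,d^tr\le\eta h<d^r,$$
so $s\ge1$.

Order $\Sigma^s$ lexicographically, using the letter order $1,0,2,\dots$ in the first position and $0,1,2,\dots$ elsewhere. For an initial segment $S$ of this order, let $\mathcal H$ consist of the words of length $r$ in which some word of $S$ starts at one of the positions $1,\dots,t$.

Take the longest $S$ with $|\mathcal H|\le h$. It is not all of $\Sigma^s$, and one more word in $S$ would add at most $t\,d^{r-s}\le\eta h$ words to $\mathcal H$. Hence $|\mathcal H|\ge(1-\eta)h$, and $S$ is nonempty.

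*Exposed words.* For $p\le t$, let $\mathcal H_p$ contain the words whose first occurrence of a word of $S$ starts at $p$. Cyclic rotation to the left maps $\mathcal H_{p+1}$ injectively into $\mathcal H_p$. So $|\mathcal H_t|\le|\mathcal H|/t$.

For $p<t$, no proper prefix of a word in $\mathcal H_p$ is exposed, because prepending a letter only moves the occurrence to $p+1$. It remains to count the proper prefixes of words in $\mathcal H_t$.

The last $f$ letters of these words are unrestricted. So there are $|\mathcal H_t|d^{-i}$ prefixes of length $r-i$ for $1\le i\le f$, and at most $|\mathcal H_t|d^{-f}\le|\mathcal H_t|/r$ of each shorter length. The total is at most $2|\mathcal H_t|$.

*Overlaps.* Choose $s'\in\{0,\dots,s\}$ with $d^{s-s'-1}<|S|\le d^{s-s'}$. All words of $S$ agree with $10^{s-1}$ in their first $s'$ letters, and $|\mathcal H|\ge|S|d^{r-s}>d^{r-s'-1}$. Fix $w'$ and count the pairs $(i,w)$.

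- Those with $i\le t$ number at most $t|\mathcal H|$.
- If $t<i\le s'$, then $w'$ ends in $10^{i-p}$ for some $p\le t$. Since $w'$ determines $i-p$, at most $t$ values of $i$ occur. This gives at most $t|\mathcal H|$ pairs.
- Those with $i>s'$ number at most $\sum_{i=s'+1}^{r}d^{r-i}<d^{r-s'}<d|\mathcal H|$. ∎

### 4.2 Proof of Theorem 7

Stability implies $c\le(n-1)/d$, so the efficiency claims follow from Lemma 5. It remains to construct the network.

Put $\eta=\varepsilon/4$ and $t=\lceil2/\eta\rceil$. By Lemma 12 below, we can fix $k_0$ with $2^{k_0-3}\ge(t+1)/\eta$ such that, for every $d\ge2$, some $d$-digraph $F$ of diameter at most $k_0$ has
$$N\ge\Big(1-\frac\eta d\Big)\frac{d^{k_0+1}}{d-1}$$
vertices. Together with the Moore bound and (1), this gives
$$d^{k_0}\le N\le2d^{k_0},\qquad N-d^{k_0}\ge(1-\eta)\frac Nd,\qquad n\le Nd^{k-k_0}.\tag{2}$$

*Case 1: $n\ge4t\,d^{t+k_0}k/\eta$.* Let $r=k-k_0$ and $h=n/((1+\eta)N)$. By (2),
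$$t\,d^tk/\eta\le h<d^r .$$
In particular $r\ge1$, and Lemma 11 supplies $\mathcal H$. Since $\mathrm{ex}(\mathcal H)\le\eta|\mathcal H|$, the size condition of Lemma 10 holds. Also
$$(d-1)(2t+d)\le(t+1)d^2\le\eta\,d^{k_0-1}\le\eta N/d .$$
Therefore
$$\mu\ge(1-2\eta)\frac Nd|\mathcal H|\ge\frac{(1-2\eta)(1-\eta)}{1+\eta}\cdot\frac nd\ge(1-\varepsilon)\frac nd .$$

*Case 2: $n<4t\,d^{t+k_0}k/\eta$.* For large $C$, the assumption $n\ge Ck$ excludes $d=2$. For $d\ge3$ we have $n>(d-1)^k\ge d^{k/2}$, so $k$ is bounded in terms of $\varepsilon$. Since $Ck\le n\le M(d,k)$, we can make $d$ as large as we wish by increasing $C$. Below, $o(1)$ refers to $d\to\infty$.

Once $d\ge1/\varepsilon$, condition (1) reads $(d-1)^k<n\le d^k$. Apply Lemma 10 with $r=1$ to the Kautz graph $K(d,k-1)$, which has $N=d^{k-1}+d^{k-2}$ vertices. Let $\mathcal H$ be any set of $\lfloor n/N\rfloor-1=(1-o(1))d$ letters. Then $\mathrm{ex}(\mathcal H)\le1$ and $\mathrm{ov}(\mathcal H)=1$. The size condition holds, and
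$$\mu=(d^{k-2}+1)|\mathcal H|-d=(1-o(1))\,d^{k-1}\ge(1-\varepsilon)\frac nd .\qquad ∎$$

## 5. The Base Digraphs

**Lemma 12.** *Let $\eta\in(0,1)$. For all $k$ sufficiently large in terms of $\eta$, and all $d\ge2$, some $d$-digraph of diameter at most $k$ has at least $(1-\eta/d)\,d^{k+1}/(d-1)$ vertices.*

The graph $K(d,k)$ has $(1-d^{-2})\,d^{k+1}/(d-1)$ vertices, which suffices when $d\ge1/\eta$. Only finitely many degrees remain. So fix $d$ and put $\delta=\eta/d$.

Choose $m\ge2$ with $d^{-m}\le\delta/4$, and set
$$q=\frac{d^m-1}{d-1},\qquad g=2q+m-1 .$$

Call $10^{q-1}$ the *reset word*. A *history* is a sequence $(z_s,\lambda_s)_{s\le T}$ of letters $z_s\in\Sigma$ and *clock values* $\lambda_s\in\mathbb Z_q$. We require $\lambda_s=0$ if a reset word ends at time $s$, and $\lambda_s=\lambda_{s-1}+1$ otherwise. Histories that differ by a translation of time are identified.

Every sequence of letters admits a clock, and appending a letter extends a history uniquely. Resets are at least $q$ apart, so any $2q$ consecutive times show every clock value. A *segment* is a run of consecutive entries of a history.

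Each vertex of our digraph will be a finite summary of a history. Its oldest part is stored in a code for which extensions of different lengths supply different values.

**Lemma 13.** *Let $L\ge g+4q$. One can assign to each segment of length $L$ a code $(\lambda,(y_s)_{s\le2q})$, with $\lambda\in\mathbb Z_q$ and $y_s\in\Sigma$, so that the following holds. Call $(\lambda,y_{1-a},\dots,y_{2q})$ the level-$a$ code. If $2q\le a\le L-g-2q$, then any history can be extended by at most $a+g$ letters so that its last $L$ entries have any prescribed level-$a$ code in $\mathbb Z_q\times\Sigma^{a+2q}$.*

*Proof.* Put $E=L-g$, and consider functions $x:\mathbb Z\to\Sigma$ of the form
$$x(s)=\sum_{i=0}^{E-1}\alpha_i\binom si,\qquad\alpha_i\in\Sigma .$$
We use the following fact.

$(*)$ If $\alpha_j,\dots,\alpha_{E-1}$ are fixed, exactly one choice of $\alpha_0,\dots,\alpha_{j-1}$ gives prescribed values at $j$ given consecutive integers.

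Indeed, the difference of two solutions vanishes at $j$ consecutive integers. Its $(j-1)$-st finite difference is its coefficient of $\binom s{j-1}$, which is therefore zero. The lower coefficients vanish in turn. This proves uniqueness, and existence follows by counting.

*The code.* Number the segment $1,\dots,L$, and call its first $E$ entries the *body*. For $\lambda\in\mathbb Z_q$, let $p=p(\lambda)$ be the last position in $\{1,\dots,2q\}$ with clock value $\lambda$. For $y\in\Sigma^{2q}$, use $(*)$ to define $x_{\lambda,y}$ by
$$\alpha_{E-j}=z_{p+j}\quad(1\le j\le E-p),\qquad x_{\lambda,y}(s)=y_s\quad(1\le s\le p).$$

Call $(\lambda,y)$ *admissible* if $p=2q$ or $x_{\lambda,y}(p+1)\ne y_{p+1}$. Exactly one $\lambda$ has $p=2q$. So for each body, the number of admissible pairs is
$$d^{2q}+(q-1)(d-1)d^{2q-1}=d^{2q-1}\big(q(d-1)+1\big)=d^g .$$
Match these pairs with $\Sigma^g$ in lexicographic order. The last $g$ letters of the segment then select a pair $(\lambda,y)$. Complete the code by setting $y_s=x_{\lambda,y}(s)$ for $s\le0$.

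*Reaching a code.* Let the history end at time $0$, and let $(\lambda,y_{1-a},\dots,y_{2q})$ be prescribed. Put $o=a+g-L$, so that $o+2q\le0$. Let $\sigma$ be the last time up to $o+2q$ with clock value $\lambda$, and put $p_0=\sigma-o\in\{1,\dots,2q\}$.

Set $\alpha_{E-j}=z_{\sigma+j}$ for $1\le j\le-\sigma$. There remain $E+\sigma=a+p_0$ coefficients. By $(*)$, choose them so that $x(s)=y_s$ for $1-a\le s\le p_0$.

Let $p\le2q$ be largest such that this agreement holds for all $1-a\le s\le p$. Put $i=p-p_0$, so that $0\le i<a$. Append the $a-i$ letters
$$z_s=\alpha_{E-(s-\sigma)}\qquad(1\le s\le a-i).$$

The last $E$ entries now occupy the times $(o-i,\,a-i]$. Take them as a body. Time $\sigma$ has position $p$ in it. Position $2q$ is time $o-i+2q\le o+2q$, so $p(\lambda)=p$ by the choice of $\sigma$. Hence $x=x_{\lambda,y}$, and $(\lambda,y)$ is admissible by the maximality of $p$. Append the $g$ letters matched with this pair. The resulting segment has the prescribed level-$a$ code. ∎

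*Proof of Lemma 12.* Choose constants in the following order.

- Take $W\ge q$ so that a uniform word of length $W$ contains the reset word with probability at least $1-\delta/4$. Put $J=W+g+4q$.
- Take $P\ge J$ with $Jd^{-P}\le\delta/4$.
- Take an even $K$ so that a uniform word of length $K/2$ contains $10^{P-1}$ with probability at least $1-\delta/8$.

Let $k$ be so large that $A:=k-g-W-2q\ge2K+P$.

*States.* Call a time $s$ a *cut* if the letters on $(s+K,\,s+K+P]$ spell $10^{P-1}$. Cuts are at least $P$ apart. For a history ending at $T$, put $t=T-A$. The history is *active* if there are consecutive cuts $\beta'<t\le\beta$ such that $\beta-\beta'\le K$ and the letters on $(\beta-W,\beta]$ contain the reset word. Otherwise it is *passive*. Activity depends only on the letters on $(t-W,T]$.

The *state* of a passive history is its segment on $(t,T]$. For an active history, put
$$b=\beta-W,\qquad L=b-\beta',\qquad a=2q+\beta-\max\{t,\ \beta'+J\}.$$
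Since $\beta-\beta'\ge P\ge J$, we have
$$2q\le a\le L-g-2q,\qquad a+g+(T-b)\le k .\tag{3}$$
The last inequality is an equality when $t\ge\beta'+J$.

The *frame* of an active history consists of $T-\beta'$, $T-\beta$ and the letters on $(b,T]$. Its *state* is its frame together with the level-$a$ code of the segment on $(\beta',b]$. There are finitely many states, and they are our vertices.

*Edges.* We check that the state after appending a letter depends only on that letter and the previous state.

If the history is active and $t<\beta$, the extension is active with the same cuts. Its level is $a$ or $a-1$, so its state is determined.

In every other case, the state determines the whole segment on $(t,T]$. For a passive history this is the definition. For an active history with $t=\beta$, the stored letters on $(b,\beta]$ contain a reset, which fixes all later clock values. In particular, the state tells us whether $t$ is a cut.

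- If $t$ is not a cut, the history is passive. So is the extension, since cuts that made it active would also make the original history active. Its state is therefore determined.
- If $t$ is a cut, it is the only candidate for $\beta'$ in the extension. Everything that defines the new state then lies in $(t,T+1]$.

The states thus form a $d$-digraph.

*Reaching active states.* Fix a frame. Since $\beta'+K\ge\beta$, the letters on $(b,T]$ determine all cuts in $[\beta',\beta]$. Consequently, *every* history ending with these letters is active and has this frame.

From any history, first apply Lemma 13 and then append the letters of the frame. By (3), this takes at most $k$ steps. So each of the $q\,d^{a+2q}$ possible level-$a$ codes occurs with this frame, and each resulting state is within distance $k$ of every vertex.

*Reaching passive states.* Fix a passive history ending at $T$. To any other history, append the reset word, then $j<q$ zeros, and then the letters of the passive history on $(t-W,T]$. The result is passive, and we have used at most $2q+W+A\le k$ letters.

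A reset word begins with $1$, so every reset word after the inserted one lies within the copied letters. Since $W\ge q$, the two histories have the same resets after time $t$. If the copy contains a reset word ending by time $t$, their clocks agree from then on. If not, choose $j$ to make the clocks agree at time $t$. Either way we reach the required state, so the diameter is at most $k$.

*Counting.* Call a frame *full* if $t\ge\beta'+J$. By the equality in (3), a full frame carries
$$q\,d^{a+2q}=q\,d^{k-m+1}\cdot d^{-(T-b)}$$
states. The last factor is exactly the probability that independent uniform letters produce this frame. Hence there are at least $q\,d^{k-m+1}\pi$ vertices, where $\pi$ is the probability of an active history with a full frame.

Such a history arises unless one of the following happens.

- There is a cut in $(t-J,t)$. This has probability at most $Jd^{-P}\le\delta/4$.
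- One of $[t-K/2,t)$ and $[t,t+K/2)$ contains no cut. This has probability at most $\delta/4$.
- The first cut $\beta\ge t$ lies in $[t,t+K/2)$, but $(\beta-W,\beta]$ contains no reset word. The position $\beta$ depends only on letters after time $t+K$, so this has probability at most $\delta/4$.

Thus $\pi\ge1-3\delta/4$. Since $q\,d^{k-m+1}=(1-d^{-m})\,d^{k+1}/(d-1)$, there are at least $(1-\delta)\,d^{k+1}/(d-1)$ vertices. ∎

## 6. Discussion & Future Work

In the directed game with $k=o(n)$, requiring equal utilities barely reduces the range of costs at which a network can be sustained, except possibly at a few horizons. Three questions remain open.

At the exceptional horizons of Theorem 8, our bounds differ by a factor of up to $3/2$, and a different kind of network may be needed. If $n>M(e,k)$ and $c>n/(e+1)$, every agent in a stable network has at most $e$ links, so nobody reaches everyone. A symmetric stable network then has no cycle of length at most $k$. Indeed, if $v$ lay on such a cycle, an agent whom $v$ misses could copy her links and obtain a higher utility than $v$.

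We also do not determine the threshold when $k$ is proportional to $n$. There the hypothesis $n\ge Ck$ fails for small $\varepsilon$.

Lastly, our networks may have very unequal in-degrees, so they need not stay symmetric or stable when accepting a link is costly. Finding the corresponding threshold in the bidirected model of [6] would require control of both degrees at once.
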